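# A Short Proof of the Asymptotic Optimality of the Fluid Policy for Opaque Selling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Xiao, and Zhang (2022) study a seller who offers physical and opaque goods from finite inventories to a Poisson stream of customers. Their main theorem states that a fluid policy is asymptotically optimal when the arrival rate and the inventories grow by a common factor. This paper gives a short, self-contained proof. The upper bound follows from linearity of expectation. The lower bound follows from the weak law of large numbers, applied to an initial fraction of each selling phase. As in the original analysis, the policy may display an opaque good that has a sold-out component, provided that this component is not used to fulfill it. The same proof covers a variant with a one-unit reserve, which never makes such an offer.

**Keywords:** Opaque Selling; Fluid Policy; Asymptotic Optimality; Law of Large Numbers.

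## 1 Introduction

A customer who buys an opaque good (OG) is promised one item from a stated list, such as one of several flights, and the seller picks the item after the purchase. With limited stock, the seller must decide over time which products to display and which items to deliver. Liu, Xiao, and Zhang (2022), hereafter LXZ, propose a policy based on a deterministic approximation of this problem. It displays a sequence of offer sets, one per phase. A phase ends when its planned duration expires or when some good falls to its planned inventory level. Their Theorem 2 states that, when demand and inventory are multiplied by $k$, this policy loses $o(k)$ in expected revenue.

The difficulty is that a single good reaching its planned level stops the sales of all goods in that phase. LXZ estimate the revenue lost after this random time. They set up a recursion for the policy's value function and split the loss according to the good that stops the phase. They then prove a central limit theorem for the hitting times by checking Lyapunov's condition, and pass to expectations with a moment bound.

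We count the revenue earned before a fixed time instead. Take $c<1$. In the first fraction $c$ of a phase's planned duration, demand for each good is close to $c$ times its planned consumption. With probability tending to one, therefore, no good reaches its planned level, and the phase earns about $c$ times its planned revenue. Later revenue is nonnegative and can be ignored. Letting $c$ increase to one gives the required lower bound.

One modeling point needs care, and a stylized example illustrates it. Suppose that the plan sells out good 1 in the first phase. Suppose also that the second phase displays an OG made of goods 1 and 2, always fulfilled with good 2. The analysis of LXZ counts these sales, although their "honesty" constraint forbids displaying an OG with a sold-out component. Appendix A shows that withdrawing the OG can cost revenue of order $k$. We therefore treat both the policy that LXZ analyze and a variant that keeps one unit of each good in reserve.

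The paper makes two contributions. First, it proves the theorem of LXZ, including the fluid upper bound, for every choice model and every optimal fluid solution. The proof needs no value recursion, hitting-time distribution, central limit theorem, martingale, or reduction to Markovian policies. Second, the same argument shows that a one-unit reserve reconciles the theorem with the honesty constraint.

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the results, and Section 5 concludes. The proofs are in Appendix B and use no result of LXZ.

## 2 Literature Review

Deterministic upper bounds and their asymptotic tightness are classical in revenue management. Gallego and van Ryzin (1994, 1997) establish them for dynamic pricing. The 1994 paper includes a single-product rule that switches price at a sales quota or a deadline, whichever comes first. Gallego et al. (2004) and Liu and van Ryzin (2008) treat customer choice. Our upper bound is the standard averaging argument of this literature, and the ratio that defines its fulfillment probabilities is the one used in Proposition 1 of LXZ.

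Two earlier ideas are closest to our lower bound. The first is the use of laws of large numbers by Cooper (2002) and Liu and van Ryzin (2008). Their policies cap accepted demand product by product, so sales are minima of demands and caps. That formula is unavailable here, because one good can close the whole offer set.

The second is to shorten planned durations so that inventory lasts with high probability. Simchi-Levi et al. (2019, Section 3.3) do this in a pricing model and cite earlier uses of the device. They build the shortening into the policy, with a factor tuned to the problem size. We shorten only the interval in which revenue is counted. The policy is thus unchanged, and a constant factor suffices.

Zhu and Topaloglu (2024) give guarantees for other policies in the related setting of flexible products. For the policy studied here, the only previous proof we know is that of LXZ. Our tools are standard, and our contribution is the short argument that applies them to this policy.

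## 3 Model Formulation

There are physical goods $i\in\mathcal M=\{1,\dots,m\}$ and products $j\in\mathcal N=\{1,\dots,n\}$. Product $j$ has a price $r_j\ge0$ and a nonempty set of components $C_j\subseteq\mathcal M$. A sale of $j$ consumes one unit of a good in $C_j$, selected by the seller.

In the $k$-scaled problem, $k=1,2,\dots$, the seller starts with $kQ_i$ units of good $i$, where $Q_i$ is a positive integer. Customers arrive during $[0,T]$ according to a Poisson process of rate $k\lambda>0$. A customer shown $S\subseteq\mathcal N$ buys at most one product. She buys $j$ with probability $P_j(S)$, which is zero for $j\notin S$. Formally, each customer carries a choice for every $S$. These lists of choices are i.i.d. across customers and independent of the arrival times.

A *policy* selects offer sets and fulfills purchases without anticipation, possibly at random, and never uses more than $kQ_i$ units of good $i$. It is *honest* if it displays a product only when all its components are in stock. Let $V^{k*}$ be the supremum of expected revenue over honest policies. The results and proofs are unchanged if the supremum is taken over all policies.

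## 4 The Fluid Policy and Its Asymptotic Optimality

### 4.1 The Fluid Control Problem

The fluid problem chooses a duration $\tau(S)\ge0$ for each $S\subseteq\mathcal N$ and, for each product $j$, a probability vector $(\theta_{ij})_{i\in\mathcal M}$ supported on $C_j$:

$$
\begin{aligned}
R^*=\max_{\tau,\theta}\quad&\lambda\sum_S\sum_j\tau(S)P_j(S)\,r_j\\
\text{s.t.}\quad&\lambda\sum_S\sum_j\tau(S)P_j(S)\,\theta_{ij}\le Q_i,\qquad i\in\mathcal M,\\
&\sum_S\tau(S)\le T.
\end{aligned}\tag{1}
$$

This is program (12)–(16) of LXZ. Its maximum is attained by compactness. Scaling $\lambda$ and $Q$ by $k$ preserves the feasible set, so the scaled value is $R^{k*}=kR^*$.

**Theorem 1.** *Every policy for the $k$-scaled problem, honest or not, has expected revenue at most $kR^*$.*

The reason is that the expected offers and sales of any policy form a feasible solution of (1).

### 4.2 The Fluid Policy

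Fix any optimal solution $(\tau^*,\theta^*)$ of (1). List the sets of positive duration as $S_1,\dots,S_K$, in an order that is either fixed or drawn independently of the customers. Write $\tau_\ell=\tau^*(S_\ell)$. The planned consumption of good $i$ and the planned revenue in phase $\ell$ are

$$
d_{\ell i}=\lambda\tau_\ell\sum_jP_j(S_\ell)\theta^*_{ij},
\qquad
R_\ell=\lambda\tau_\ell\sum_jP_j(S_\ell)r_j .
$$

Thus $\sum_\ell R_\ell=R^*$. The planned inventories are $\mathcal L_{0i}=Q_i$ and $\mathcal L_{\ell i}=\mathcal L_{\ell-1,i}-d_{\ell i}$, which are nonnegative by (1). Let $A_\ell=\{i:d_{\ell i}>0\}$ be the set of goods that phase $\ell$ consumes.

**Definition 1. (Fluid Policies $\pi$ and $\pi^+$)** *Policy $\pi$ runs phases $1,\dots,K$ in order. In phase $\ell$ it displays $S_\ell$ and fulfills each purchase of $j$ with good $i$ with probability $\theta^*_{ij}$, independently. The phase ends as soon as it has lasted $\tau_\ell$ or the stock of some $i\in A_\ell$ is at or below the threshold $\lfloor k\mathcal L_{\ell i}\rfloor$. Policy $\pi^+$ is the same, with every threshold raised by one.*

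After a phase ends early, the next may start either at once or at its scheduled time. Our proofs cover both conventions.

Policy $\pi$ is the fluid policy of LXZ. The goods whose stock their analysis monitors, denoted there by $\mathbb A^k_\ell$, are exactly those in $A_\ell$ for all large $k$. Under either policy, a sale never takes a good below its current threshold. Hence neither policy oversells. Moreover, $\pi^+$ never sells the last unit of a good, so it is honest.

### 4.3 Asymptotic Optimality

Let $V^k_\pi$ and $V^k_{\pi^+}$ be the expected revenues of the two policies in the $k$-scaled problem.

**Theorem 2.** *As $k\to\infty$, each of $V^k_\pi/k$, $V^k_{\pi^+}/k$, and $V^{k*}/k$ converges to $R^*$. In particular,*

$$
\lim_{k\to\infty}\frac{R^{k*}-V^k_\pi}{k}=0
\qquad\text{and, if }R^*>0,\qquad
\lim_{k\to\infty}\frac{V^{k*}-V^k_\pi}{V^{k*}}=0,\tag{2}
$$

*and the same limits hold for $\pi^+$.*

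The limits in (2) are statements (26) and (27) in Theorem 2 of LXZ. The condition $R^*>0$ excludes only the case in which the second ratio is $0/0$.

Keeping track of the error probability in the proof also gives a rate. The following supplement is not needed for Theorem 2.

**Proposition 1.** *For every $k\ge1$ and $V\in\{V^k_\pi,V^k_{\pi^+}\}$,*

$$
0\le kR^*-V\le4\sqrt k\,\sum_{\ell=1}^KR_\ell\Big(\sum_{i\in A_\ell}\frac1{d_{\ell i}}\Big)^{1/2}.
$$

## 5 Concluding Remarks

The asymptotic optimality of the fluid policy rests on two facts. The thresholds guarantee each phase its planned inventory, up to rounding, whatever happened earlier. In addition, demand over a fixed proper fraction of the phase is unlikely to exhaust that inventory. There is no need to know which good ends a phase or how the ending time is distributed. The argument may also be useful for other policies that stop on the first of several quotas.

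## Appendix A: Calculation for the Stylized Example

This example motivates the reserve and is not used in the proofs. Take $C_1=\{1\}$, $C_2=\{2\}$, $C_3=\{1,2\}$, $r=(2,2,1)$, $Q=(1,4)$, $\lambda=6$, $T=1$, and $P_j(S)=1/3$ for $j\in S$. Fluid sales of the three products are at most $1$, $2$, and $2$, so $R^*\le8$. The value $8$ is attained by offering $S_1=\{1,2,3\}$ and then $S_2=\{2,3\}$, each for time $1/2$, and fulfilling product 3 with good 2. This plan has $\mathcal L_1=(0,2)$.

Under $S_1$, the demands for goods 1 and 2 during $[0,1/2]$ are independent Poisson variables $X$ and $Y$ with means $k$ and $2k$. By the normal approximation, $p_k=\mathbb P(X\ge k,\ Y<2k)\to1/4$. On this event good 1 sells out in phase 1, yet $\pi$ displays product 3 in phase 2.

Suppose that product 3 is instead withdrawn when good 1 sells out. Its expected display time is then at most $1-p_k/2$, so its expected sales are at most $(2-p_k)k$. Products 1 and 2 earn at most $2k$ and $4k$ in expectation. The fluid gap is therefore at least $p_kk$ for this order, and at least $p_kk/2$ for a uniformly random order.

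## Appendix B: Proofs

**Proof of Theorem 1.** Fix a policy. Let $x(S)$ be the expected number of customers shown $S$, and let $z_{ij}$ be the expected number of sales of product $j$ fulfilled with good $i$. Then

$$
\sum_Sx(S)\le k\lambda T,\qquad
\sum_jz_{ij}\le kQ_i,\qquad
\sum_iz_{ij}=\sum_Sx(S)P_j(S).\tag{3}
$$

The two inequalities count customers and inventory. For the equality, note that the event that the $h$th customer arrives by time $T$ and is shown $S$ is independent of her choice from $S$, and sum over $h$ and $S$.

Set $\tau(S)=x(S)/(k\lambda)$ and $\theta_{ij}=z_{ij}/\sum_{i'}z_{i'j}$, taking any probability vector on $C_j$ if the denominator is zero. The equality in (3) gives

$$
z_{ij}=k\lambda\sum_S\tau(S)P_j(S)\theta_{ij}.
$$

The inequalities in (3) now say that $(\tau,\theta)$ is feasible for (1). The expected revenue $\sum_{i,j}r_jz_{ij}$ is $k$ times its objective value, and so is at most $kR^*$. □

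(LXZ first define $R^*$ through time-dependent fluid controls. The total flows of such a control also satisfy (3), with $k=1$, so the same substitution shows that time dependence does not increase the value of (1).)

**Proof of Theorem 2.** Consider either $\pi$ or $\pi^+$, and write $V^k$ for its expected revenue. There are finitely many orders of the sets, so we may condition on the order. Fix a phase $\ell$ and a constant $c\in(0,1)$.

No sale takes a good below its current threshold, and the thresholds are nonincreasing in $\ell$. Hence phase $\ell$ starts with at least $\lfloor k\mathcal L_{\ell-1,i}\rfloor$ units of good $i$. This stock minus the threshold of phase $\ell$ is at least

$$
\lfloor k\mathcal L_{\ell-1,i}\rfloor-\lfloor k\mathcal L_{\ell i}\rfloor-1>kd_{\ell i}-2.\tag{4}
$$

Consider the window of length $c\tau_\ell$ that follows the start of the phase. It lies in $[0,T]$, because the phase starts by time $\tau_1+\dots+\tau_{\ell-1}$. Attach to each customer, in advance, an independent fulfillment draw for every product. Let $N_{ij}$ count the customers in the window who would choose $j$ from $S_\ell$ and be assigned $i$, whether or not the phase is still running.

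The phase starts at a stopping time, after which the Poisson stream of customers starts afresh. Thus $N_{ij}$ is Poisson, with mean and variance $ck\lambda\tau_\ell P_j(S_\ell)\theta^*_{ij}$. By Chebyshev's inequality,

$$
\frac1k\sum_jN_{ij}\to c\,d_{\ell i}
\qquad\text{and}\qquad
\frac1k\sum_{i,j}r_jN_{ij}\to cR_\ell
\qquad\text{in probability.}
$$

Since $c<1$, the event

$$
G_k=\Big\{\sum_jN_{ij}\le kd_{\ell i}-2\ \text{ for all }i\in A_\ell\Big\}
\cap\Big\{\sum_{i,j}r_jN_{ij}\ge c^2kR_\ell\Big\}
$$

has probability tending to one. (The second condition is automatic if $R_\ell=0$.)

On $G_k$, inequality (4) shows that no good in $A_\ell$ reaches its threshold during the window. All the counted purchases therefore take place in phase $\ell$. Revenue is nonnegative, so the expected revenue of the phase is at least $c^2kR_\ell\,\mathbb P(G_k)$. Summing over $\ell$ gives $\liminf_kV^k/k\ge c^2R^*$. Letting $c\uparrow1$ and applying Theorem 1, we obtain $V^k/k\to R^*$.

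Finally, $\pi^+$ is honest, so $V^k_{\pi^+}\le V^{k*}\le kR^*$. Hence $V^{k*}/k\to R^*$ as well, and (2) follows. □

**Proof of Proposition 1.** The first inequality is Theorem 1. For the second, condition on the order, which does not affect the claimed bound. Let $\sigma\le\tau_\ell$ be the actual length of phase $\ell$.

Take $x\in(0,1)$ and put $c=1-x$ in the preceding proof. By (4), the event $\sigma<c\tau_\ell$ requires $\sum_jN_{ij}>kd_{\ell i}-2$ for some $i\in A_\ell$. This sum has mean and variance $(1-x)kd_{\ell i}$. If $xkd_{\ell i}\ge4$, it must exceed its mean by at least $xkd_{\ell i}/2$. By Chebyshev's inequality, this has probability at most $4/(x^2kd_{\ell i})$. If $xkd_{\ell i}<4$, the same bound holds because it exceeds one. Therefore

$$
\mathbb P\Big(1-\frac{\sigma}{\tau_\ell}>x\Big)\le\min\Big\{1,\frac{a^2}{x^2}\Big\},
\qquad
a=2\Big(\sum_{i\in A_\ell}\frac1{kd_{\ell i}}\Big)^{1/2}.
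$$

Integrating over $x$ gives $\mathbb E[1-\sigma/\tau_\ell]\le2a$.

Wald's identity states that $\mathbb E Z(\sigma)=\rho\,\mathbb E\sigma$ for an integrable compound Poisson process $Z$ with $\mathbb EZ(t)=\rho t$ and a bounded stopping time $\sigma$. The revenue of phase $\ell$ has this form with $\rho=kR_\ell/\tau_\ell$. Its expectation thus falls short of $kR_\ell$ by at most $2akR_\ell$. Summing over $\ell$ proves the bound. □
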